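# Bicriteria Network Design without Laminar Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krysta proved that edge-connectivity survivable network design with one linear budget constraint has a strongly polynomial $(3,3)$-approximation algorithm. We give a simpler proof. A single induction on vertex sets bounds the rank of the tight cuts, with no laminar family, no token counting and no appeal to Jain's theorem. It shows that, as long as some requirement is unmet, every extreme point of the budgeted relaxation has an entry of at least $1/2$. The slack between the factors 2 and 3 then lets us obtain strong polynomiality by elementary scaling.

## 1 Introduction

Consider an undirected multigraph $G=(V,E)$ in which each edge $e$ has a rational cost $c_e\ge0$ and a rational length $l_e\ge0$. We are also given a rational budget $L>0$ and an integer requirement $r_{uv}\ge0$ for each unordered pair of distinct vertices. Write $\delta(S)$ for the set of edges with exactly one end in $S\subseteq V$. For a vector $w$ and $F\subseteq E$, write $w(F)=\sum_{e\in F}w_e$.

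The problem Constr EC-SNDP asks for a cheapest edge set of length at most $L$ that contains $r_{uv}$ edge-disjoint $u$-$v$ paths for all $u,v$. By Menger's theorem, it is the integer program

$$\min\Big\{c\cdot x:\ \ x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\quad l\cdot x\le L,\quad x\in\{0,1\}^E\Big\},$$

where $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$ and $f(\emptyset)=f(V)=0$. As usual, we assume that the instance is feasible, and we call its optimum $opt$. An $(\alpha,\beta)$-approximation algorithm returns an edge set that meets all connectivity requirements, costs at most $\alpha\cdot opt$ and has length at most $\beta L$.

For the problem without a budget, Jain [6] obtained a 2-approximation by iterative rounding. Krysta [7] extended this method to a strongly polynomial $(3,3)$-approximation for Constr EC-SNDP. Later, Laddha, Singh and Vempala [8] gave an $\ell$-approximation for minimizing the maximum of $\ell\ge2$ cost functions (we follow the account in [12]). For $\ell=2$ this already loses only a factor of 2 in two criteria, so we do not claim that factor as new.

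Iterative rounding rests on showing that an extreme point has a large entry. The proofs known to us have two stages: they show that a laminar family spans the tight cuts, and then count along the forest of that family. Nagarajan, Ravi and Singh [9] shortened the second stage using fractional tokens (see also [1]), and Chekuri and Rukkanchanunt [2] recast it as an inductive invariant. Both keep the first stage. Krysta's proof uses both stages and also Jain's theorem itself. For the running time, it combines a strongly polynomial LP algorithm with the parametric method of Norton, Plotkin and Tardos [10].

We replace the two stages by one short induction, which splits an arbitrary vertex set into a maximal tight subset and the rest. The same split, applied to $V$, pays for the budget constraint. From linear programming we need only the rank characterization of extreme points and ordinary polynomial-time solvability.

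Several ingredients are borrowed. The uncrossing of two tight sets and the rounding scheme are Jain's, and carrying the budget through the iterations follows Krysta. Our function $p$ is the bound that [2] proves for the number of laminar sets inside a member of the family, and its increments $1-2x_e$ appear as tokens in [9]. The scaling is the familiar one from knapsack approximation [5]. Our contribution is the splitting argument, which makes $p$ bound the rank directly.

## 2 A polyhedral theorem

Let $\chi(S)\in\{0,1\}^E$ be the incidence vector of $\delta(S)$. The two *uncrossings* of sets $A,S\subseteq V$ are the pairs $(A\cap S,\,A\cup S)$ and $(A\setminus S,\,S\setminus A)$. Each uncrossing $(X,Y)$ satisfies, in every coordinate,

$$\chi(X)+\chi(Y)\le\chi(A)+\chi(S).\tag{1}$$

Indeed, an edge in $\delta(A\cap S)$ or $\delta(A\cup S)$ lies in $\delta(A)$ or $\delta(S)$, and an edge in both of the former lies in both of the latter. Replacing $S$ by its complement gives the second case.

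A function $g:2^V\to\mathbb Z$ with $g(V)=0$ is *weakly supermodular* if any two sets $A,S$ have an uncrossing $(X,Y)$ with $g(A)+g(S)\le g(X)+g(Y)$. For such a function, let

$$\Pi(g)=\{x\in[0,1]^E:\ x(\delta(S))\ge g(S)\ \ \forall S\subseteq V\}.$$

Given $x\in\Pi(g)$, put $d(S)=x(\delta(S))$, and call $S$ *tight* if $d(S)=g(S)$. In particular, $d(S)$ is an integer when $S$ is tight.

### 2.1 A bound on the rank of tight cuts

For every $U\subseteq V$, tight or not, we define a vector space and a number.

- $W(U)$ is spanned by the vectors $\chi(S)$ of all tight sets $S\subseteq U$, together with $\chi(U)$ if $d(U)$ is an integer.
- $p(U)$ is $d(U)$ plus the number of edges with both ends in $U$.

If $A$ and $B$ are disjoint and $E(A,B)$ is the set of edges between them, then

$$p(A\cup B)=p(A)+p(B)+\sum_{e\in E(A,B)}(1-2x_e).\tag{2}$$

**Theorem 1.** *Let $g$ be weakly supermodular, and let $x\in\Pi(g)$ satisfy $0<x_e<1/2$ for all $e\in E$. Then $\dim W(U)\le p(U)$ for every $U\subseteq V$.*

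*Proof.* A *split* of $U$ is a pair $(A,B)$ in which $A$ is inclusion-maximal among the tight proper subsets of $U$ with $\chi(A)\neq0$, and $B=U\setminus A$. Both parts are smaller than $U$.

**Lemma 1.** *Under the assumptions of Theorem 1, every split $(A,B)$ of $U$ satisfies*

$$W(U)\subseteq W(A)+W(B)+\mathbb R\,\chi(U).$$

*The last summand can be omitted if $d(U)$ is not an integer.*

*Proof.* Let $S\subseteq U$ be tight. By weak supermodularity, feasibility of $x$ and (1), some uncrossing $(X,Y)$ of $A,S$ satisfies

$$g(A)+g(S)\le g(X)+g(Y)\le d(X)+d(Y)\le d(A)+d(S).$$

The two ends are equal, so $X$ and $Y$ are tight. Since $x>0$, equality also holds in (1), that is,

$$\chi(S)=\chi(X)-\chi(A)+\chi(Y).$$

As $X\subseteq A$, we have $\chi(X)-\chi(A)\in W(A)$. If $Y=S\setminus A$, then $\chi(Y)\in W(B)$. If $Y=A\cup S$, the maximality of $A$ forces $Y=A$, $\chi(Y)=0$ or $Y=U$. Only the case $Y=U$ needs the last summand, and then $U$ is tight, so $d(U)$ is an integer. □

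We prove the theorem by induction on $|U|$. Suppose that $U$ has no split. Then either $W(U)=\{0\}$, or $W(U)$ is spanned by $\chi(U)\ne0$ and $d(U)$ is a positive integer. The bound holds in both cases.

Otherwise take a split $(A,B)$ and put $W'=W(A)+W(B)$. By induction and (2),

$$\dim W'\le p(A)+p(B)\le p(U).\tag{3}$$

If $d(U)$ is not an integer, Lemma 1 gives $W(U)\subseteq W'$ and we are done. So let $d(U)$, and hence $p(U)$, be an integer.

- If an edge joins $A$ and $B$, the second inequality in (3) is strict. By Lemma 1 and integrality, $\dim W(U)\le\dim W'+1\le p(U)$.
- If no edge joins them, then $d(B)=d(U)-d(A)$ is an integer, so $\chi(B)\in W(B)$. Thus $\chi(U)=\chi(A)+\chi(B)\in W'$, and Lemma 1 again gives $W(U)\subseteq W'$. □

### 2.2 Extreme points under a budget

**Theorem 2.** *Let $g$ be weakly supermodular, with $g(S)>0$ for some $S$. Let $x$ be an extreme point of the polytope obtained from $\Pi(g)$ by adding one linear constraint. Then $x_e\ge1/2$ for some $e\in E$.*

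*Proof.* Suppose that all entries are below $1/2$. Delete the edges with $x_e=0$. This amounts to passing to a face, so $x$ remains extreme. Let $m$ be the number of remaining edges. Some cut has value at least 1, so $m\ge3$.

At an extreme point, the constraints that hold with equality have rank $m$ (see [11]). No bound $0\le x_e\le1$ is among them, and the added constraint contributes at most one to the rank. Hence $\dim W(V)\ge m-1>0$.

Since $\chi(V)=0$, it follows that $V$ has a split $(A,B)$, and Lemma 1 gives $W(V)\subseteq W(A)+W(B)$. The sets $A$ and $B$ define the same nonempty cut, whose value is an integer. So $W(A)$ and $W(B)$ share the nonzero vector $\chi(A)=\chi(B)$. By Theorem 1 and (2),

$$\dim W(V)\le p(A)+p(B)-1<p(V)-1=m-1,$$

a contradiction. □

## 3 The algorithm

The algorithm maintains a set $F$ of chosen edges. The residual requirement is $f_F(S)=f(S)-|\delta(S)\cap F|$. Let LP$(F)$ be the following program in the variables $x\in[0,1]^{E\setminus F}$:

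$$\begin{aligned}
\min\quad & c(F)+2\sum_{e\notin F}c_ex_e\\
\text{s.t.}\quad & x(\delta(S)\setminus F)\ge f_F(S)\qquad\forall S\subseteq V,\\
& l(F)+2\sum_{e\notin F}l_ex_e\le2L.
\end{aligned}$$

Thus LP$(\emptyset)$ is the usual relaxation with its objective doubled.

Figure 1 gives the rounding procedure and the main algorithm. The latter guesses the largest edge cost $\gamma$ in an optimal solution and scales the data to integers between 0 and $m$. From now on, $m\ge1$ is the number of edges of the input graph.

> **Procedure Round**$(E,c,l,L)$
>
> 1. Set $F:=\emptyset$. If LP$(\emptyset)$ is infeasible, report failure and stop.
> 2. While $f_F(S)>0$ for some $S$, compute an optimal extreme point $x$ of LP$(F)$ and add to $F$ an edge $e$ with $x_e\ge1/2$.
> 3. Return $F$.
>
> **Algorithm ScaleAndRound**
>
> 1. For each $\gamma\in\{0\}\cup\{c_e:e\in E\}$:
>    - Let $E_\gamma=\{e\in E: c_e\le\gamma,\ l_e\le L\}$.
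>    - For $e\in E_\gamma$, let $l'_e=\lfloor ml_e/L\rfloor$ and $c'_e=\lfloor mc_e/\gamma\rfloor$, with $c'_e=0$ if $\gamma=0$.
>    - Run Round$(E_\gamma,c',l',m)$.
> 2. Among the sets returned, output one of least cost under $c$.

**Fig. 1.** Rounding and scaling for Constr EC-SNDP.

## 4 The analysis

We begin with the guarantee of the rounding procedure.

**Lemma 2.** *Round runs in polynomial time. If LP$(\emptyset)$ is feasible, it returns a set $F$ that meets all connectivity requirements, has $l(F)\le2L$, and has $c(F)\le2c(F^*)$ for every feasible solution $F^*$ of its input instance.*

*Proof.* We first recall why $f$ is weakly supermodular. It is invariant under complementation and satisfies $f(X\cup Y)\le\max\{f(X),f(Y)\}$. Let $a_1,a_2,b_1,b_2$ be its values on $A\cap S$, $A\cup S$, $A\setminus S$, $S\setminus A$. Then

$$f(A)\le\min\{\max(a_1,b_1),\max(a_2,b_2)\},\qquad f(S)\le\min\{\max(a_1,b_2),\max(a_2,b_1)\}.$$

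If the least of the four values is some $a_i$, this gives $f(A)+f(S)\le b_1+b_2$. Otherwise it gives $f(A)+f(S)\le a_1+a_2$. Summing (1) over the edges of $F$ shows that $f_F$ is weakly supermodular too.

Consider an iteration in which LP$(F)$ is feasible. Theorem 2, applied to $f_F$ on $(V,E\setminus F)$, supplies an edge $e$ with $x_e\ge1/2$. Moving $e$ into $F$ replaces its contribution $x_e$ to each cut containing it by $1\ge x_e$. In the objective and the budget, it replaces the multiplier $2x_e$ by $1\le2x_e$. So the remaining entries of $x$ are feasible for LP$(F\cup\{e\})$, with no larger objective value.

After at most $|E|$ iterations, therefore, $F$ meets all requirements and LP$(F)$ is still feasible. Its budget constraint gives $l(F)\le2L$. Its optimum is at least $c(F)$ and at most that of LP$(\emptyset)$, which is at most $2c(F^*)$.

For the running time, give capacity 1 to the edges of $F$ and capacity $x_e$ to the others. The cut constraints say that every minimum $u$-$v$ cut has capacity at least $r_{uv}$, so maximum flow computations separate them. With $x=0$, the same test decides the loop condition. For a rational polytope with polynomial-size inequalities and a polynomial-time separation algorithm, one can find an optimal extreme point or detect emptiness in polynomial time [4, Chapter 6]. □

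We can now prove Krysta's theorem.

**Theorem 3.** *ScaleAndRound is a $(3,3)$-approximation algorithm for Constr EC-SNDP, and it runs in strongly polynomial time.*

*Proof.* Every edge of $E_\gamma$ satisfies

$$\tfrac Lm\,l'_e\le l_e\le\tfrac Lm\,(l'_e+1),\qquad \tfrac\gamma m\,c'_e\le c_e\le\tfrac\gamma m\,(c'_e+1).$$

By Lemma 2, every returned set $F$ meets the requirements and has $l'(F)\le2m$. Hence $l(F)\le\frac Lm(2m+m)=3L$.

Let $F^*$ be an optimal solution, and let $\gamma\le opt$ be its largest edge cost (0 if $F^*$ is empty). Then $F^*\subseteq E_\gamma$ and $l'(F^*)\le m$, so $F^*$ is feasible for this scaled instance. The corresponding call returns a set $F$ with

$$c(F)\le\tfrac\gamma m\big(2c'(F^*)+m\big)\le2c(F^*)+\gamma\le3\cdot opt.$$

The original costs, lengths and budget are used only to build the at most $m+1$ scaled instances and to compare their results. Each floor lies in $\{0,\dots,m\}$, so it can be found with $O(m)$ multiplications and comparisons. These steps take polynomially many arithmetic operations in $m$, on numbers of size polynomial in the input size.

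In each call of Round, the costs, lengths and budget are integers between 0 and $m$. So are the requirements, because the original instance is feasible. The call thus has an input whose bit length is polynomial in $|V|$ and $m$. By Lemma 2, its running time is polynomial in $|V|$ and $m$ alone. □

## 5 Conclusions and further questions

The proof of Theorem 3 is complete, and its combinatorial content is the inequality $\dim W(U)\le p(U)$. Jain's theorem follows as well, by taking a vacuous added constraint in Theorem 2. We record two extensions.

First, a heavier preprocessing step gives a strongly polynomial $(2,2)$-approximation. Given $w\in\mathbb Q^t$ and a positive integer $K$, the strongly polynomial algorithm of Frank and Tardos [3] finds $w'\in\mathbb Z^t$, of bit length polynomial in $t$ and $\log K$, such that $w\cdot b$ and $w'\cdot b$ have the same sign for all integer vectors $b$ with $\|b\|_1<K$. Apply it to $w=(c,l,L)$ with $K=3m+3$. This preserves the signs of the entries. For all edge sets $F$ and $F^*$, it also preserves the truth values of $l(F^*)\le L$, $l(F)\le2L$ and $c(F)\le2c(F^*)$. By Lemma 2, one call of Round on the new data gives the claim.

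Second, Theorem 2 holds for $k\ge1$ added constraints with the threshold $1/(k+1)$. If all entries were smaller, the same proof would give $m\ge k+2$ and $\dim W(V)\ge m-k>0$. For a split $(A,B)$ of $V$, we would have

$$\sum_{e\in\delta(A)}(1-2x_e)>(k-1)\,d(A)\ge k-1,$$

and hence the contradiction $\dim W(V)\le p(A)+p(B)-1<m-k$. This threshold parallels the ratio in [8] and is best possible: take $k+1$ parallel edges with requirement 1, and impose $x_e\le1/(k+1)$ on $k$ of them.

We leave open whether splitting can also replace laminar families in degree-bounded network design, where there are many added constraints but each involves only the edges at one vertex.
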